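# The Sensing Time of Congested Spectrum Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive radio seeks a few vacant channels in a band where each channel is vacant with a small probability $\epsilon$. Analyses of this search assume that a channel can be sampled in isolation, which requires a filter of infinite duration. We remove this assumption and determine the shortest observation time that suffices, over all adaptive choices of linear measurements. For received powers in any range $[\gamma,\Gamma]$ with $\gamma\to\infty$, the time is of order

$$\frac{\log(1/\epsilon)}{\log\gamma}+\sqrt{\log(1/\epsilon)}+\log\frac{\Gamma}{\gamma}.$$

Its sharp constant is given by one equation involving an elliptic integral. The first term is the known law for ideally separated channels, and the other two are caused by spectral leakage. We also find the tradeoff between time and the number of measurements. It is a staircase, with a step at each integer power of $1/\epsilon$. Between the steps, a non-adaptive procedure attains the optimal time without knowing the individual powers. Below the first step, no linear front end finds a vacant channel in any amount of time.

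## I. Introduction

### A. Background

A vacant channel, or spectrum hole, is useful only while it stays vacant, so the time spent finding it is a basic cost of cognitive radio. The search is hardest in a congested band, where each of $n$ channels is a hole with a small probability $\epsilon$.

Tajer, Castro and Wang [1] studied this problem for a user who wants a fixed number $T$ of holes and knows that every active user is received with power at least $\gamma$. They showed that taking $M$ samples from each channel succeeds exactly when $(1+\gamma)^M\epsilon\to\infty$. They also showed that successive elimination of channels saves samples. In particular, a bounded $M$ is enough when $\gamma$ is a power of $1/\epsilon$.

These results assume that each sample comes from one channel alone. A filter of finite duration also admits energy from neighboring channels, and in a congested band the neighbors of a hole are nearly always active. Higher power makes an occupied channel easier to notice, but it also fills the holes with leakage. The question that motivates [1] therefore remains: how long must a receiver listen before it can name a hole?

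### B. Related Works

One line of work counts independent samples from separate channels. It includes quickest search [2], its sample complexity of order $1/\epsilon$ [3], and search under a hard budget [1], [4], which builds on distilled sensing [5]. Measurements that mix channels are considered in [6], and limits of adaptive linear measurements for sparse signals are proved in [7]. In these models, the duration of a measurement does not limit its selectivity.

A second line treats leakage as a design problem. Thomson's multitaper method [8] uses prolate spheroidal filters, and it is advocated for cognitive radio in [9]. Our receiver uses the same filters. These works do not give a limit that holds for all receivers. The SNR wall of [10] is such a limit, but it arises from noise uncertainty at low power. Here the noise level is known and the power is high.

A third line concerns the eigenvalues of time and frequency limiting [11]. The elliptic profile used below was found by Dyson [12] and established by Bothner, Deift, Its and Krasovsky [13] for one interval. We need to compare a union of intervals with a single interval at every level of concentration. Related extremal results for the most concentrated function appear in [14], [15]. Our comparison combines Boole's measure-preserving maps [16] with a phase argument in the spirit of the Toeplitz kernel method [17].

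### C. Contribution

Let $B$ be the number of measurements, let $L=\log(1/\epsilon)$, and let $k$ be the integer part of $\log\min(n,B)/L$. We show that the critical sensing time is the root $M_k$ of

$$\Psi(kM_k)=kL,$$

where $\Psi$ is the explicit function in (3). Above this time the error probability can be made to vanish. Below it, the error probability of every adaptive procedure tends to one. There are three main consequences.

1. **Power saves time only up to a point.** For equal powers, the law $M\sim L/\log\gamma$ of [1] is valid when $\log\gamma=o(\sqrt L)$. Once $\log\gamma$ reaches $\sqrt{8kL}$, the time stays at $\sqrt{8L/k}/\pi$.
2. **Unequal powers are costly.** The hardest case is a weak user between strong ones. A large dynamic range forces a time of $\log(\Gamma/\gamma)/(\pi k)$.
3. **Measurements save time in steps.** Runs of $k$ adjacent holes are the easiest targets, and reaching them requires order $\epsilon^{-k}$ measurements, even with adaptivity and mixing.

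Section II gives the model. Section III constructs a non-adaptive procedure that works in time $M_k$. Section IV reduces its budget by exploration and proves the converse for all adaptive procedures. Section V evaluates the formula, and Section VI concludes.

## II. System Descriptions and Problem Statement

### A. System Setup

Frequency is measured in channel widths, and time in the reciprocal unit. Channel $i\in\mathbb Z$ is the interval $[i-1,i)$. For $1\le i\le n$, the indicators $Z_i$ are independent, and $Z_i=0$ (a hole) has probability $\epsilon$. All other channels are occupied, with $Z_i=1$.

The received waveform is a stationary circular complex Gaussian process with power spectral density

$$S(f)=1+p_iZ_i\quad\text{on channel }i,\qquad \gamma\le p_i\le\Gamma .$$

The receiver knows $\epsilon,\gamma,\Gamma$, but not the individual powers.

A measurement correlates the waveform with a function $h\in L^2(\mathbb R)$. We identify $h$ with $F(f)=\int h(t)e^{2\pi ift}dt$ and call the outcome $X(F)$. The outcomes are linear in $F$ and jointly circular Gaussian, with

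$$\mathbb E\,X(F)\overline{X(G)}=\int F\overline G\,S\,df. \tag{1}$$

Let $\mathcal B_M$ be the space of those $F$ for which $h$ is supported in $[0,M]$.

The independent samples of [1] are the outcomes for $F=e^{2\pi ijf}\mathbf 1_{[i-1,i)}$, $j\in\mathbb Z$. None of these filters lies in any $\mathcal B_M$, because the elements of $\mathcal B_M$ are entire functions.

### B. Spectral Monitoring Goal

An $(M,B)$-procedure takes at most $B\ge1$ measurements from $\mathcal B_M$ and then names $T$ distinct channels. It may be randomized, and each filter may depend on all earlier outcomes. The value $B=\infty$ gives access to the whole waveform on $[0,M]$. The error probability is taken with the worst powers for each occupancy pattern:

$$P_e=\mathbb E_Z\Big[\sup_p P(\text{some named channel is occupied}\mid Z,p)\Big].$$

All limits are for $n\to\infty$, with $\epsilon\to0$, $\gamma\to\infty$, and $T,k$ fixed. The upper power $\Gamma\ge\gamma$ is arbitrary. Put

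$$L=\log\frac1\epsilon,\qquad v=\log(1+\gamma),\qquad u=\log\frac{1+\Gamma}{1+\gamma}.$$

For $a\in[0,1]$, let $\bar a=\sqrt{1-a^2}$ and

$$g(a)=\int_0^a\sqrt{\frac{a^2-t^2}{1-t^2}}\,dt .$$

This function increases from $0$ to $1$. Define a continuous nonincreasing function $\nu$ on $[0,\infty)$ by

$$\nu\big(\pi g(\bar a)\big)=g(a),\qquad \nu(x)=0\quad (x\ge\pi). \tag{2}$$

Then $\nu(0)=1$, $\nu>0$ on $[0,\pi)$, and $\int\nu=\pi^2/8$ (Appendix A). Finally, set

$$\Psi(s)=s\int_u^{u+v}\nu(w/s)\,dw,\qquad \Psi(kM_k)=kL. \tag{3}$$

The ratio $\Psi(s)/s$ is nondecreasing, and it is positive exactly when $s>u/\pi$. So $M_k$ is well defined. Since $\Psi(s)\le\min(sv,\pi^2s^2/8)$,

$$M_k\ge\max\Big\{\frac Lv,\ \frac1\pi\sqrt{\frac{8L}k},\ \frac u{\pi k}\Big\}\to\infty. \tag{4}$$

## III. Non-Adaptive Spectrum Detection

### A. Non-Adaptive Sensing Procedure

For a finite union $C$ of channels, let $K_C$ be the operator on $\mathcal B_M$ with quadratic form $\int_C|F|^2$. Its eigenvalues $1>\lambda_1\ge\lambda_2\ge\cdots$ sum to $|C|M$, and they do not change when $C$ is translated. Define

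$$\mu_l=\frac{\gamma\lambda_l}{\lambda_l+(1+\Gamma)(1-\lambda_l)},\qquad \Delta_C(M)=\sum_l\log(1+\mu_l). \tag{5}$$

Suppose that all channels outside $C$ have power $\Gamma$. Then $\Delta_C(M)$ is the log ratio of the covariance determinants for "$C$ is occupied at power $\gamma$" and "$C$ is vacant."

The procedure examines blocks of $k$ adjacent channels. For a block $I$, let $\varphi_1,\dots,\varphi_m$ be orthonormal eigenfunctions of $K_I$ for the eigenvalues that are at least $1/2$, so that $m\le2kM$. We use translates of the same functions for all blocks, and put $Y_I=(X(\varphi_l))_{l\le m}$.

A *profile* is a vector $s\in\mathcal L^k$, where

$$\mathcal L=\{1\}\cup\{2^r(1+\gamma):0\le r\le\lceil u/\log2\rceil\}.$$

Let $\Sigma_s$ be the covariance of $Y_I$ when $S=s_j$ on the $j$th channel of $I$ and $S=1+\Gamma$ outside $I$. Let $z(s)$ be the number of coordinates of $s$ that equal $1$. Profiles are ordered coordinatewise, and $\vee$ denotes their maximum.

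**Table I. Non-adaptive detection, with a parameter $\theta\to\infty$**

| Step | Action |
|---|---|
| 1 | Measure $Y_I$ on $n'=\lceil\theta\epsilon^{-k}\rceil$ disjoint blocks. |
| 2 | Say that $I$ *passes* $s$ if $Y_I^*\Sigma_s^{-1}Y_I\le8kM$. Let $N_s$ count the blocks that pass $s$. |
| 3 | Choose $\hat s$ to maximize the score $N_s\,e^{-12kMz(s)}/\det\Sigma_s$. |
| 4 | Draw $T$ distinct blocks uniformly from those that pass $\hat s$. In each, name the first channel at which $\hat s$ equals $1$. |

If Step 4 is impossible, the output is arbitrary. Step 3 is there because a block that looks vacant may hide a weak user. Which of its channels is safe depends on the unknown powers, and the score lets the data decide.

### B. Asymptotic Performance

The first lemma evaluates (5) for a run of channels and shows that no other arrangement does better.

**Lemma 1.** *Fix a union $C$ of $j$ channels and $\eta\in(0,1)$. For all $M\ge M_0(C,\eta)$ and all $\gamma,\Gamma$,*

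$$\Delta_C(M)\le\Psi((1+\eta)jM)+1 .$$

*If $C$ is an interval, then also $\Delta_C(M)\ge\Psi((1-\eta)jM)$.*

*Proof.* See Appendix A.

The *true profile* $t$ of a block is obtained by rounding the value of $S$ on each of its channels up to $\mathcal L$. Thus $t_j=1$ exactly at the holes, and $t_j/2\le S\le t_j$ on the $j$th channel.

**Lemma 2.** *Fix $Z$ and $p$, and consider a block with true profile $t$. If $t\le s$, it fails $s$ with probability at most $e^{-2kM}$. For any $s$, it passes $s$ with probability at most*

$$e^{10kM}\det\Sigma_s/\det\Sigma_{s\vee t}.$$

*Proof.* See Appendix B.

**Theorem 1 (Non-Adaptive Tradeoff).** *Let $k\ge1$, $n\epsilon^k\to\infty$ and $B\epsilon^k/M_k\to\infty$. Fix $\eta>0$ and let $M=(1+\eta)M_k$. For a suitable $\theta$, Table I is an $(M,B)$-procedure with $P_e\to0$.*

*Proof.* Take $\theta=\min(n\epsilon^k,B\epsilon^k/M)^{1/2}$. For large $n$, the blocks fit in the band and $2kMn'\le B$.

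Write $\mathbf 1=(1,\dots,1)$ and $\mathbf w=(1+\gamma)\mathbf 1$. The eigenvalues below $1/2$ contribute at most $\sum 2\lambda_l\le2kM$ to (5). Hence

$$\log\frac{\det\Sigma_{\mathbf w}}{\det\Sigma_{\mathbf 1}}\ge\Delta_I(M)-2kM .$$

By Lemma 1, $\Delta_I(M)\ge\Psi(s_1)\ge(1+\eta/2)kL$, where $s_1=(1+\eta/2)kM_k$. By (4), $u/s_1\le\pi/(1+\eta/2)$. Therefore $\Psi(s_1)/s_1\ge c_\eta\min(v,s_1)\to\infty$, and

$$\frac1M\Big(\log\frac{\det\Sigma_{\mathbf w}}{\det\Sigma_{\mathbf 1}}-kL\Big)\to\infty. \tag{6}$$

Let $n_r$ be the number of blocks whose true profile is at most $r$. The number $n_{\mathbf 1}$ of vacant blocks is binomial with mean at least $\theta$. So $n_{\mathbf 1}\ge n'\epsilon^k/2$ with probability tending to one. Fix such a $Z$, and fix any $p$.

There are $J=O(M^k)$ profiles, by (4). Lemma 2 and Markov's inequality show that, outside an event of probability at most $2Je^{-2kM}+J^2e^{-kM}\to0$, the following hold for all $r,s$:

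- (a) $N_r\ge n_r/2$.
- (b) At most $e^{11kM}n_r\det\Sigma_s/\det\Sigma_r$ blocks with $s\vee t=r$ pass $s$.

Assume (a) and (b). A profile with $z(s)=0$ satisfies $s\ge\mathbf w$, so its score is at most $n'/\det\Sigma_{\mathbf w}$. The score of $\mathbf 1$ is at least $n'\epsilon^ke^{-12k^2M}/(4\det\Sigma_{\mathbf 1})$, which is larger by (6). Thus $z(\hat s)\ge1$. Also $N_{\hat s}\ge n_{\mathbf 1}/2\ge\theta/4\ge T$, so Step 4 can be carried out.

Call a block *bad* if it passes $\hat s$ but has an occupied channel at a position where $\hat s$ equals $1$. For such a block, $r=\hat s\vee t$ has $z(r)\le z(\hat s)-1$. The choice of $\hat s$ then gives

$$\frac{N_r}{\det\Sigma_r}\le e^{-12kM}\frac{N_{\hat s}}{\det\Sigma_{\hat s}} .$$

Summing (b) over these $r$ and using (a), we find at most $2Je^{-kM}N_{\hat s}$ bad blocks. Step 4 draws one of them with probability at most $2TJe^{-kM}\to0$. All these bounds are uniform in $p$. ∎

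**Corollary 1 (Power Scaling).** *In all cases, $M_k=\Theta(L/v+\sqrt L+u)$. Moreover,*

$$M_k\sim\begin{cases}L/v,& v(u+v)=o(L),\\[1mm] \dfrac1\pi\sqrt{8L/k},& u=o(\sqrt L)\text{ and }v\ge\sqrt{8kL},\\[2mm] u/(\pi k),& u\min(u,v)/L\to\infty .\end{cases}$$

*Proof.* The lower bounds are (4). If $s$ is a large constant multiple of $L/v+\sqrt L+u$, then $\Psi(s)\ge\frac s2\min(v,cs)\ge kL$, with an absolute constant $c>0$. This gives the order.

In the first two cases, $\Psi(s)\sim kL$ at $s=kL/v$ and $s=\sqrt{8kL}/\pi$, respectively. The claims follow because $\Psi(s)/s$ is nondecreasing. In the third case, $\Psi((1+\eta)u/\pi)\ge c_\eta u\min(u,v)>kL$ eventually, for every $\eta>0$. ∎

## IV. Adaptive Spectrum Detection

### A. Adaptive Sensing Procedure

Table I spends up to $2kM$ measurements on each block. For $k=1$, a short exploration phase of the kind used in [1], [5] removes this factor. Fix $\eta>0$, and consider the first $n'=\lceil\theta/\epsilon\rceil$ channels.

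*Exploration.* Use a window of length $M'=\eta M_1/2$. For each channel, measure $X(\varphi_1)$, where $\varphi_1$ is its most concentrated filter in $\mathcal B_{M'}$ and $\lambda_1$ is the corresponding eigenvalue. Retain the channel if

$$|X(\varphi_1)|^2\le\theta d,\qquad d=\lambda_1+(1+\Gamma)(1-\lambda_1).$$

*Detection.* In the next window, of length $(1+\eta/2)M_1$, measure $Y_I$ on the retained channels. Name the first $T$ that pass the profile $s=1$. If there are fewer than $T$, or if the budget would be exceeded, the output is arbitrary.

This procedure is causal: each filter is chosen before its window begins.

### B. Asymptotic Performance

**Theorem 2 (Agility).** *Suppose that $\gamma\ge L$, $u=o(M_1)$, $n\epsilon\to\infty$ and $B\epsilon\to\infty$. For a suitable $\theta$, the two-phase procedure uses time $(1+\eta)M_1$ and at most $B$ measurements, and has $P_e\to0$.*

*Proof.* See Appendix C.

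### C. Optimal Sensing Time

We now bound all procedures. Write $P_S$ for the law under the spectrum $S$, and $\hat\imath$ for the first named channel. Spectra are bounded and at least $1$. We identify a set of indices with the union of its channels.

The first lemma limits how many candidates a budget can reach.

**Lemma 3.** *Let $S^C$ be the spectrum obtained from $S$ by setting it to $1$ on $C$. Let $\mathcal C$ be a family of sets of channels, with each channel in at most $r$ members. Every procedure with at most $B$ adaptive measurements from $L^2(\mathbb R)$ satisfies*

$$\sum_{C\in\mathcal C}P_{S^C}(\hat\imath\in C)\le2r(2B+1).$$

*Proof.* See Appendix D.

The second lemma shows that distant holes give little help. Call a channel *strong* if $S=1+\Gamma$ on it.

**Lemma 4.** *For each integer $k_0$ and $\eta\in(0,1)$, there is an integer $R\ge1$ such that the following holds for all large $M$. Let $C$ be a finite set of channels, and let $S_0$ be a spectrum such that:*

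1. *$S_0=1$ on $C$;*
2. *all other channels whose indices lie within $R$ of $[\min C,\max C]$ are strong;*
3. *any $k_0$ consecutive channels include a strong one.*

*Put $S_1=S_0+\gamma\mathbf 1_C$. Then, for every $(M,\infty)$-procedure and every event $E$ determined by its output,*

$$P_{S_0}(E)\le\exp\big\{(1+\eta)\Delta_C((1+\eta)M)\big\}\,P_{S_1}(E).$$

*Proof.* See Appendix E.

**Theorem 3 (Adaptive Tradeoff).** *Suppose that $\min(n,B)\epsilon^{k+1}\to0$, and that $n\epsilon^{k_0}\to0$ for some fixed $k_0$.*

- *If $k=0$, every procedure has $P_e\to1$, even with unlimited time.*
- *If $k\ge1$ and $\eta\in(0,1)$ is fixed, every $(M,B)$-procedure with $M\le(1-\eta)M_k$ has $P_e\to1$.*

*Proof.* See Appendix F.

When the hypotheses of Theorems 1 and 3 both hold, $M_k$ is therefore the critical sensing time. With Corollary 1, this settles the polynomial scaling considered in [1].

**Corollary 2 (Time and Budget).** *Let $\epsilon=n^{\alpha-1}$, $\gamma=n^\beta$, $\Gamma=n^{\beta'}$ and $B=n^\kappa$, where $0<\alpha<1$, $\beta'\ge\beta>0$ and $0<\kappa\le\infty$. Suppose that $\min(1,\kappa)/(1-\alpha)$ is not an integer, and let $k$ be its integer part. If $k=0$, no amount of time suffices. Otherwise, the critical time is asymptotic to*

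$$\frac1\pi\sqrt{\frac{8(1-\alpha)\log n}{k}}\quad\text{if }\beta'=\beta,\qquad\qquad \frac{(\beta'-\beta)\log n}{\pi k}\quad\text{if }\beta'>\beta .$$

With ideal channel separation, a bounded number of samples per channel suffices throughout this range of powers [1]. The time needed to obtain that separation is unbounded.

## V. Numerical Results

Table II evaluates (3) for equal powers and $k=1$. It uses

$$\int_0^x\nu=\frac{\pi^2}8(1-a^2)+\frac x2g(a),\qquad x=\pi g(\bar a),$$

which follows by differentiation from the identities in Appendix A. The entries are values of the asymptotic formula, not simulations.

**Table II. Critical time, in units of $\sqrt L$**

| $v/\sqrt L$ | Ideal separation, $L/v$ | With leakage, $M_1$ |
|---|---|---|
| 0.52 | 1.92 | 2.09 |
| 1.40 | 0.71 | 1.05 |
| 2.41 | 0.41 | 0.91 |
| 2.83 | 0.35 | 0.90 |
| $\infty$ | 0 | 0.90 |

Most of the benefit of power has already been obtained at $v\approx1.4\sqrt L$.

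## VI. Conclusions

We have determined the time needed to find holes in a congested band as a function of their rarity, the received powers, and the measurement budget. Leakage adds two costs that are absent when channels are treated as separate streams. Adaptivity removes neither, although exploration can bring the budget for $k=1$ down to essentially $1/\epsilon$ at no first-order cost in time.

The results are first-order, and they assume flat Gaussian channel spectra and $\gamma\to\infty$. We have not determined the behavior at the steps of the staircase, or the least total listening time when the receiver may observe during several separate windows.

## Appendix A: Proof of Lemma 1

Let $\mathbf K,\mathbf E$ be the complete elliptic integrals. We use

$$g(a)=\mathbf E(a)-\bar a^2\mathbf K(a),\qquad g'(a)=a\mathbf K(a).$$

Legendre's relation becomes $g(a)\mathbf K(\bar a)+g(\bar a)\mathbf K(a)=\pi/2$. Symmetrizing under $a\leftrightarrow\bar a$ gives

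$$\int_0^\pi\nu=\pi\int_0^1g(a)\mathbf K(\bar a)\,a\,da=\frac\pi2\int_0^1\frac\pi2\,a\,da=\frac{\pi^2}8 .$$

Define the nonincreasing function

$$D_C(w)=\sum_l\frac{\lambda_l}{\lambda_l+e^w(1-\lambda_l)} .$$

Then $D_C(0)=jM$, and direct integration gives

$$\Delta_C(M)=\int_u^{u+v}D_C(w)\,dw,\qquad \int_0^\infty D_C(w)\,dw=-\log\det(\mathrm{Id}-K_C). \tag{7}$$

Below, $c$ denotes positive constants independent of $M,u,v$.

**Step 1: A map from $C$ to an interval.** Let $[\alpha_l,\beta_l]$ be the components of the closure of $C$, and put

$$Q(z)=\prod_l\frac{z-\beta_l}{z-\alpha_l}=\exp\int_C\frac{dt}{t-z},\qquad \xi(z)=\frac j2\cdot\frac{1+Q(z)}{1-Q(z)} .$$

The function $Q$ maps the upper half-plane into itself, is negative inside $C$, and equals $1-j/z+O(z^{-2})$ at infinity. Hence $\xi$ is a real rational self-map of the upper half-plane, with $\xi(z)=z+O(1)$ and $\xi(C)\subset[-j/2,j/2]$. It therefore has the form

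$$\xi(z)=z+c_0+\sum_l\frac{c_l}{x_l-z},\qquad c_0,x_l\in\mathbb R,\quad c_l>0\ \ (l\ge1).$$

In particular, $\xi'\ge1$ on the real line. By Boole's theorem [16], every map of this form preserves Lebesgue measure.

**Step 2: A weight.** Fix $a\in[0,1)$ and $\zeta\in(0,1)$, and let $b=(1+\zeta)j/2$. Define $\chi$, analytic off $[-b,b]$ and at infinity, by

$$\chi'(z)=\sqrt{\frac{z^2-a^2b^2}{z^2-b^2}}-1,\qquad\chi(\infty)=0,$$

where the root tends to $1$ at infinity. The function $\chi$ is bounded.

The boundary value of $\operatorname{Im}\chi$ from above vanishes outside $(-b,b)$ and is monotone on each of $[-b,-ab]$ and $[ab,b]$. On $[-ab,ab]$ it equals

$$b\int_a^1\sqrt{\frac{t^2-a^2}{1-t^2}}\,dt=b\,g(\bar a).$$

Thus $0\le\operatorname{Im}\chi\le b\,g(\bar a)$ in the upper half-plane.

On $(-b,b)$, we have $\operatorname{Re}\chi'=\varrho-1$, where

$$\varrho(y)=\sqrt{\frac{a^2b^2-y^2}{b^2-y^2}}\quad(|y|\le ab),\qquad \varrho(y)=0\quad\text{otherwise}.$$

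Here $\varrho\le a<1$ and $\int\varrho=2b\,g(a)$.

Put $\sigma=(1+\zeta)\varrho\circ\xi$ and $s=(1+\zeta)^2jM$. Then $\sigma$ is continuous and compactly supported, and Step 1 gives $M\int\sigma=s\,g(a)$. Let $\mathcal P_\delta(f)=\delta/(\pi(f^2+\delta^2))$. Choose $\delta>0$, independent of $M$, so small that on $C$

$$\operatorname{Re}\chi'(\xi+i\delta)\le\min\{0,\ \varrho\circ\xi-1+\zeta/8\},\qquad \mathcal P_\delta*\sigma\ge\sigma-\zeta/4. \tag{8}$$

Place $\lceil s\,g(a)\rceil$ distinct points $f_l$ at equally spaced quantiles of $\sigma$, with no points if $a=0$. As $M\to\infty$,

$$M^{-1}\sum_l\mathcal P_\delta(f-f_l)\to(\mathcal P_\delta*\sigma)(f)\quad\text{uniformly in }f.$$

Let $\Theta$ be the Blaschke product with zeros $f_l+i\delta$, and let

$$U(z)=\exp\{i\pi(1+\zeta)M\,\chi(\xi(z)+i\delta)\}.$$

This function is analytic in the upper half-plane, with $e^{-\pi s g(\bar a)}\le|U|^2\le1$. The real-variable derivative of $\chi(\xi(f)+i\delta)$ is bounded, since $\xi$ is rational and $\chi$ is analytic at infinity.

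**Step 3: A concentration inequality.** Let $F\in\mathcal B_M$ vanish at the zeros of $\Theta$. The two functions

$$G_1=FU/\Theta,\qquad G_2=e^{2\pi iMf}\,\overline F\,U$$

belong to the Hardy space $H^2$ of the upper half-plane and have square-integrable derivatives on the real line. Elements of $H^2$ are transforms of functions on $[0,\infty)$. Plancherel's theorem therefore gives $\operatorname{Im}\int\overline{G_r}G_r'\ge0$ for $r=1,2$.

On the real line, $G_2=e^{i\psi}\overline{G_1}$, where

$$\frac{\psi'}{2\pi M}=1+(1+\zeta)\,\xi'\operatorname{Re}\chi'(\xi+i\delta)-\frac1M\sum_l\mathcal P_\delta(\,\cdot-f_l).$$

Consequently,

$$\int\psi'|G_1|^2=\operatorname{Im}\int\overline{G_1}G_1'+\operatorname{Im}\int\overline{G_2}G_2'\ge0 .$$

By (8) and $\xi'\ge1$, we have $\psi'/(2\pi M)\le-\zeta/4$ on $C$ for large $M$. Everywhere, $\psi'\le cM$. Since $|G_1|=|FU|$, it follows that

$$\int_C|F|^2\le c\,e^{\pi s g(\bar a)}\int_{\mathbb R\setminus C}|F|^2 .$$

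This holds on a subspace of codimension at most $\lceil s\,g(a)\rceil$. By the min–max principle, all but that many eigenvalues satisfy $1/(1-\lambda_l)\le c\,e^{\pi sg(\bar a)}$. Using $\sum\lambda_l=jM$, we obtain

$$D_C(w)\le\lceil s\,g(a)\rceil+cM\,e^{\pi sg(\bar a)-w}\qquad(w\ge0). \tag{9}$$

**Step 4: The limiting profile.** Put $s_0=jM$ and $\nu_M(x)=D_C(xs_0)/s_0$. For $x>0$, apply (9) with $a,\zeta$ such that $\pi(1+\zeta)^2g(\bar a)<x$. Optimizing over these choices gives $\limsup\nu_M(x)\le\nu(x)$. Since $\nu_M$ is nonincreasing, $\nu_M(0)=1$, and $\nu$ is continuous,

$$\nu_M\le\nu+o(1)\quad\text{uniformly on }[0,\infty). \tag{10}$$

The choice $a=0$ in (9) also gives

$$\int_{(1+\eta/2)\pi s_0}^\infty D_C(w)\,dw\to0. \tag{11}$$

Now suppose that $C$ is an interval. Then $K_C$ has the same nonzero eigenvalues as the kernel $\sin(\tau(x-y))/(\pi(x-y))$ on $L^2(-1,1)$, with $\tau=\pi s_0/2$. The classical gap asymptotic for this kernel is

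$$-\log\det(\mathrm{Id}-K_C)\sim\tau^2/2$$

(see [18] and [13, (1.2)]). By (7), $\int\nu_M\to\pi^2/8=\int\nu$. Together with (10) and (11), this gives $\nu_M\to\nu$ in $L^1$. Monotonicity then makes the convergence uniform.

**Step 5: Integration.** For $0\le x\le(1+\eta/2)\pi$,

$$(1+\eta)\,\nu\Big(\frac x{1+\eta}\Big)\ge\nu(x)+\eta\,\nu\Big(\frac{(1+\eta/2)\pi}{1+\eta}\Big)\ge\nu_M(x)$$

for large $M$, by (10). Integrating and using (11) proves the upper bound.

For an interval and $0\le x\le(1-\eta)\pi$,

$$(1-\eta)\,\nu\Big(\frac x{1-\eta}\Big)\le\nu(x)-\eta\,\nu((1-\eta)\pi)\le\nu_M(x)$$

for large $M$. The left side vanishes for larger $x$. Integrating proves the lower bound. ∎

## Appendix B: Proof of Lemma 2

Let $\Sigma$ be the true covariance of $Y_I$, and put $V=Y_I^*\Sigma_s^{-1}Y_I$.

If $t\le s$, then $\Sigma\preceq\Sigma_s$ by (1), so $\mathbb Ee^{V/2}\le2^m$. Hence

$$P(V>8kM)\le2^{2kM}e^{-4kM}\le e^{-2kM}.$$

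For any $s$, (1) gives $\Sigma_s+\Sigma\succeq\frac12\Sigma_{s\vee t}$. Therefore

$$P(V\le8kM)\le e^{8kM}\,\mathbb Ee^{-V}=\frac{e^{8kM}\det\Sigma_s}{\det(\Sigma_s+\Sigma)}\le e^{8kM}2^m\frac{\det\Sigma_s}{\det\Sigma_{s\vee t}} .$$

Finally, $2^m\le e^{2kM}$. ∎

## Appendix C: Proof of Theorem 2

Take $\theta=\min(n\epsilon,B\epsilon,M_1)^{1/3}$. Corollary 1 and $u=o(M_1)$ give $M_1=O(L)$.

Step 4 of Appendix A, applied with time $M'$, gives $D_C(M')\ge\nu(1)M'/2$ for a single channel. Also $D_C(M')\le M'e^{-M'}/(1-\lambda_1)$. Hence $1-\lambda_1=O(e^{-M'})$.

On an occupied channel, $X(\varphi_1)$ has variance at least $\gamma/2$. That channel is retained with probability at most

$$2\theta d/\gamma=O\big(\theta(\gamma^{-1}+e^{u-M'})\big)=O(\theta/M_1).$$

There are $O(\theta)$ holes among the $n'$ channels on average. The expected total number of measurements is thus $O(\theta^2/\epsilon)=o(B)$, so the budget is exceeded with vanishing probability.

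With probability tending to one, the $n'$ channels include at least $T$ holes. Each of the first $T$ is lost in exploration with probability at most $e^{-\theta}$. By Lemma 2, it fails detection with probability $o(1)$.

By Lemma 2 and (6), applied with $\eta/2$, the probability that any occupied channel among the $n'$ would pass detection is at most

$$n'e^{O(M_1)}\det\Sigma_{\mathbf 1}/\det\Sigma_{\mathbf w}\to0 .$$

These estimates hold for the worst powers given $Z$. They require no independence between the two windows. ∎

## Appendix D: Proof of Lemma 3

We first record a likelihood ratio bound. Let $S_0\le S_1$, and let finitely many linearly independent filters have covariance matrices $\Sigma^0\preceq\Sigma^1$. Their Gaussian densities satisfy, pointwise,

$$\frac{dP_{S_0}}{dP_{S_1}}\le\frac{\det\Sigma^1}{\det\Sigma^0}. \tag{12}$$

This also holds for an adaptive transcript, with the matrices of the filters actually chosen. Indeed, given the past, the next outcome has the same conditional law as it would if those filters were fixed in advance. We may condition on the private randomness and omit linearly dependent measurements.

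Now orthonormalize the successive filters in $L^2(S\,df)$ to obtain $e_1,e_2,\dots$. Put

$$\ell_C(t)=\sum_{l\le t}\int_C|e_l|^2S .$$

At every time, $\sum_{C\in\mathcal C}\ell_C(t)\le rB$.

The first $t$ orthonormalized outcomes have covariance $\mathrm{Id}$ under $S$. Under $S^C$ they have covariance $\mathrm{Id}-D$, with $D\succeq0$ and $\operatorname{tr}D\le\ell_C(t)$. While $\ell_C(t)\le1/2$, we have $\det(\mathrm{Id}-D)\ge1/2$, so the likelihood ratio in (12) is at most $2$.

Let $\tau_C$ be the first $t$ with $\ell_C(t)>1/2$, or $\infty$ if there is none. The event $\{\tau_C=t\}$ is determined by the first $t-1$ outcomes. Hence

$$P_{S^C}(\hat\imath\in C)\le2P_S(\tau_C<\infty)+2P_S(\hat\imath\in C).$$

At most $2rB$ sets have $\tau_C<\infty$, and at most $r$ contain $\hat\imath$. Summing over $C$ proves the lemma. ∎

## Appendix E: Proof of Lemma 4

We use Kovrijkine's form of the Logvinenko–Sereda theorem [19, Theorem 1]. If a set $G$ occupies a fraction at least $\vartheta$ of every interval of length $\ell$, then

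$$\|F\|_{L^2(G)}\ge(\vartheta/c)^{c(\ell M+1)}\|F\|_2\qquad(F\in\mathcal B_M),$$

with an absolute constant $c$. By condition 3, there is $A=A(k_0)>0$ such that, for $M\ge1$,

$$(1+\Gamma)\int|F|^2\le e^{AM}\int|F|^2S_0. \tag{13}$$

Let $m=\lfloor\eta M/2\rfloor$, and let $\phi$ be the probability density proportional to $(\sin\pi f/\pi f)^{2m}$. Before normalization, its integral is at least $(2/\pi)^{2m}$. Thus

$$\int_{|f|>R/2}\phi\le R^{1-2m}\le e^{-AM}$$

for large $M$, provided that $\log R>2A/\eta$.

Enlarge the convex hull of $C$ by $R/2$ on each side, and let $q$ be the convolution of its indicator with $\phi$. Then:

- $0\le q\le1$ everywhere;
- $q\ge1-e^{-AM}$ on $C$;
- $q\le e^{-AM}$ at distance at least $R$ from the hull.

The map $F\mapsto\tilde F=e^{2\pi imf}qF$ is a linear injection from $\mathcal B_M$ into $\mathcal B_{(1+\eta)M}$.

Let $S_*$ equal $1$ on $C$ and $1+\Gamma$ elsewhere. It agrees with $S_0$ within distance $R$ of the hull. By (13),

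$$\int|\tilde F|^2S_*\le(1+e^{-AM})\int|F|^2S_0,\qquad \int_C|\tilde F|^2\ge(1-e^{-AM})^2\int_C|F|^2 .$$

For large $M$, therefore,

$$\frac{\gamma\int_C|F|^2}{\int|F|^2S_0}\le(1+\eta)\frac{\gamma\int_C|\tilde F|^2}{\int|\tilde F|^2S_*}.$$

The generalized eigenvalues of the quotient on the right are the numbers $\mu_l$ in (5), for time $(1+\eta)M$. The min–max principle now gives, on every finite-dimensional subspace of $\mathcal B_M$,

$$\log\frac{\det\Sigma^1}{\det\Sigma^0}\le\sum_l\log(1+(1+\eta)\mu_l)\le(1+\eta)\Delta_C((1+\eta)M).$$

By (12), the claimed inequality holds for events determined by finitely many measurements. The monotone class theorem extends it to countably many. ∎

## Appendix F: Proof of Theorem 3

We may assume that $k_0>k$. For $k\ge1$, we may also assume that $M=(1-\eta)M_k$. Choose $\eta'>0$ with $(1+\eta')^3(1-\eta)\le1-\eta/2$, and take $R$ from Lemma 4 for $k_0,\eta'$. For $k=0$, take $R=1$.

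Call a set of indices *connected* if successive elements differ by at most $R$. Its *clusters* are its maximal connected subsets.

**A prior on the powers.** Let $H$ be the set of holes. Call $W\subset\{1,\dots,n\}$ *admissible for $H$* if it lies at distance greater than $R$ from $H$ and each of its clusters has at most $k$ elements. Given $H$, choose $W$ uniformly among the admissible sets. Give power $\gamma$ to the channels in $W$, and power $\Gamma$ to all other occupied channels.

Write $\Pi(H,W)$ for the joint prior and $S(H,W)$ for the spectrum. It suffices to show that $P(\hat\imath\in H)\to0$ under this prior.

Let $C\subset H$. An admissible set for $H\setminus C$ becomes admissible for $H$ after its elements within $R$ of $C$ are deleted. So the number of admissible sets grows by a factor of at most $2^{(2R+1)|C|}$ when $C$ is removed from $H$. For $\epsilon\le1/2$ and $c_R=2^{2R+2}$, this gives

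$$\Pi(H,W)\le(c_R\epsilon)^{|C|}\,\Pi(H\setminus C,W') \tag{14}$$

for every $W'$ admissible for $H\setminus C$.

**Large clusters.** Suppose that $\hat\imath$ lies in a cluster of $H$ with more than $k$ elements. Then it lies in a connected subset of $H$ of size $k+1$. Let $\mathcal C$ be the family of all connected subsets of $\{1,\dots,n\}$ of that size. Each channel belongs to at most $r=(k+1)R^k$ of them.

A union bound shows that this event has probability at most $nR^k\epsilon^{k+1}$. Alternatively, apply (14) with $W'=W$, and then Lemma 3 with $S=S(H',W)$ for each $H'$. This bounds the probability by

$$(c_R\epsilon)^{k+1}\sum_{H',W}\Pi(H',W)\sum_{C\in\mathcal C}P_{S(H',W)^C}(\hat\imath\in C)\le2r(2B+1)(c_R\epsilon)^{k+1}.$$

The probability is therefore $O(\min(n,B)\epsilon^{k+1})\to0$. No restriction on time was used, so this proves the case $k=0$.

**Small clusters.** The probability that $H$ contains $k_0$ consecutive channels is at most $n\epsilon^{k_0}\to0$. Exclude this event. Then any $k_0$ consecutive channels include a strong one, since $W$ is separated from $H$ and has no run longer than $k$.

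Let $C$ be a cluster of $H$ with $j\le k$ elements. Put $H'=H\setminus C$ and $W'=W\cup C$. Then $W'$ is admissible for $H'$, the set $C$ is one of its clusters, and

$$S(H',W')=S(H,W)+\gamma\mathbf 1_C .$$

The hypotheses of Lemma 4 hold with $S_0=S(H,W)$.

There are only finitely many possible shapes of $C$ up to translation, so Lemma 1 applies to them uniformly. Since $\Psi(s)/s$ is nondecreasing,

$$(1+\eta')\Delta_C((1+\eta')M)\le(1+\eta')\Psi\big((1+\eta')^2jM\big)+2\le(1-\eta/2)jL+2 .$$

Combining Lemma 4 with (14) gives

$$\Pi(H,W)\,P_{S(H,W)}(\hat\imath\in C)\le e^2c_R^k\,\epsilon^{\eta/2}\,\Pi(H',W')\,P_{S(H',W')}(\hat\imath\in C).$$

The map $(H,W,C)\mapsto(H',W',C)$ is injective. For fixed $(H',W')$, the sets $C$ are disjoint, because they are clusters of $W'$. Summing shows that small clusters contribute at most $e^2c_R^k\epsilon^{\eta/2}\to0$.

Thus $P(\hat\imath\in H)\to0$, and $P_e\to1$. ∎
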